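# Robust Trust Games on Directed Networks: Tight Bounds on the Unanimity Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the trust game of a weighted digraph, each member of a coalition is credited with the smallest weight it receives from outside. Ryzák and Kroupa wrote this term as a combination of $m+1$ unanimity games, where $m$ is the in-degree. One hostile in-neighbor can drive the minimum to zero. We determine how many unanimity games are needed by a rule that follows, up to an error $\eta$, every majority of at least $\frac12+\delta$ of the outside in-neighbors, where $0<\delta,\eta\le\frac14$.

A fixed function of the multiset of outside weights needs $2^m/(m+2)$ terms for infinitely many $m$. For anonymous rules and fixed $\delta,\eta$, the optimum is $m^{\Theta(m^{1/3})}$. Without anonymity, the optimum is of order $m\,\eta^{-\Theta(1/\delta)}$ for large $m$, so a linear decomposition is again possible. The rules we construct keep the singleton core, and they keep total balancedness when all weights are at least $\eta$.

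## 1 Introduction

We study how far the unanimity decomposition of the trust game extends beyond the minimum operator. In this game the worth of a coalition has an internal part, the total weight of its edges, and an external part, in which every member receives its lowest evaluation from outside. Ryzák and Kroupa [17] expanded the external term of a player with $m$ in-neighbors along a chain of $m+1$ unanimity games, and derived formulas for the Shapley and Banzhaf values from this expansion. They asked what happens for other operators, such as the average or the median.

The natural reason to replace the minimum is that a single evaluator can overrule all the others. We therefore consider all *robust* rules at once. Fix $0<\delta,\eta\le\frac14$. A rule is robust if, whenever a fraction $\frac12+\delta$ of the outside weights lie in an interval, its output is within $\eta$ of that interval. We allow arbitrary real coefficients in the decomposition, and we assume neither continuity nor monotonicity.

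The number of terms depends on how much symmetry is required of the rule.

First, suppose that the rule is one function of the multiset of outside weights, as are the operators proposed in [17]. If it is robust, it needs at least $2^m/(m+2)$ terms for infinitely many $m$. No rule needs more than $2^m$.

Second, suppose only that the rule ignores the names of the evaluators. For fixed $\delta$ and $\eta$, the optimal number of terms is then $m^{\Theta(m^{1/3})}$.

Third, for unrestricted rules and $m\ge C\delta^{-2}\ln(1/\eta)$, the optimum lies between
$$c\,m\,\eta^{-c/\delta}\qquad\text{and}\qquad m\,\eta^{-C/\delta},$$
where $c,C>0$ are absolute constants. The lower bound also holds for marginal contribution nets. The upper bound comes from a probabilistic construction.

Finally, for small $\varepsilon$ and $m\ge\varepsilon^{-2}$, approximating the average within $\varepsilon$ on all coalitions takes $m/\varepsilon^2$ terms, up to powers of $\log(1/\varepsilon)$.

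**Related work.** The trust game is due to Bandhana et al. [2], and its internal part is the graph game of Deng and Papadimitriou [6]. Its decomposition, the uniqueness of its core allocation and its total balancedness are proved in [17]. Marginal contribution nets were introduced by Ieong and Shoham [11], and Elkind et al. [7] gave particular games that require exponentially large nets. We know of no earlier bound that covers all robust rules. Our bounds concern the size of a representation and do not imply that values are hard to compute. Indeed, Shapley values for averages and quantiles can often be found by counting [18].

Several of our tools come from the study of Boolean functions. We use symmetrization with Markov's inequality as in Nisan and Szegedy [16], following Minsky and Papert [15]. Passing from sparsity to degree by a restriction is a standard method; see Krause and Pudlák [14]. Chattopadhyay, Dahiya and Lovett [5] showed that approximation saves at most a quasi-polynomial amount in the unanimity basis for total Boolean functions. For our real-valued rules the saving is exponential. The degree needed to approximate the sign function is known precisely [8], and Theorem 5.2 includes the short estimate that we need.

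Estimating a logarithm from random sets of decreasing density goes back to Flajolet and Martin [9]. Sampling terms in proportion to their coefficients, as in [4], would give a bound of order $m\log^2m$ in Lemma 5.3. We sample unevenly across scales to reach $O(m)$. Combining estimates at several values of a parameter is in the spirit of Harvey, Nelson and Onak [10]. The last step of Theorem 6.1 is akin to Alon's bound on cuts in sparse graphs [1].

Section 2 defines robust rules and prepares the constructions. Sections 3, 4 and 5 treat the three classes of rules, and Section 6 treats the average. Section 7 deals with the core, and Section 8 lists open questions.

## 2 Robust Trust Game

Let $G=(N,E)$ be a digraph without loops, with weights $a_{ji}\in[0,1]$. When a player $i$ is fixed, we identify its set of in-neighbors $N^-(i)$ with $M=\{1,\dots,m\}$ and write $a_j=a_{ji}$. The set of in-neighbors outside a coalition is denoted by $U$. The letters $c$ and $C$ stand for positive absolute constants that may change between occurrences.

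**Definition 2.1 (External rule).** An *external rule* assigns to every $m$ and every $a\in[0,1]^m$ a function $F_a:2^M\to\mathbb R$ with $F_a(\emptyset)=0$ and
$$\min_{j\in U}a_j\le F_a(U)\le\max_{j\in U}a_j\qquad(U\ne\emptyset).$$
With $a^i$ the vector of weights entering $i$, the associated trust game is
$$v(S)=\sum_{i\in S}\Big(\sum_{j\in S\cap N^-(i)}a_{ji}+F_{a^i}\big(N^-(i)\setminus S\big)\Big).$$
The rule is *anonymous* if $F_{a\circ\sigma}(U)=F_a(\sigma(U))$ for every permutation $\sigma$ of $M$. It is an *aggregation rule* if $F_a(U)$ is a function of the multiset $(a_j)_{j\in U}$ alone, the same function for all $m$.

Every aggregation rule is anonymous. The minimum gives the game of [2, 17].

**Definition 2.2 (Robustness).** Let $0<\delta,\eta\le\frac14$. An external rule is *$(\delta,\eta)$-robust* if
$$\ell-\eta\le F_a(U)\le h+\eta$$
whenever $U\neq\emptyset$ and at least $(\frac12+\delta)|U|$ members of $U$ have their weights in $[\ell,h]$.

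The median is robust for all $\delta$ and $\eta$, the average is $(\frac14,\frac14)$-robust, and the minimum is never robust. Every robust rule is $(\frac14,\frac14)$-robust.

For $T\subseteq M$, let $\chi_T(U)=1$ if $T\cap U=\emptyset$, and $\chi_T(U)=0$ otherwise. By Möbius inversion, every function $F$ on $2^M$ has a unique expansion
$$F=\sum_{T\subseteq M}c_T\chi_T,\qquad c_T=\sum_{R\subseteq T}(-1)^{|R|}F\big((M\setminus T)\cup R\big).\tag{1}$$
The external term of player $i$ is then $\sum_Tc_Tu_{T\cup\{i\}}$, where $u_X$ is the unanimity game of $X$. Each summand gives every member of $T\cup\{i\}$ a Shapley payoff of $c_T/(|T|+1)$ and a Banzhaf payoff of $c_T2^{-|T|}$.

The *size* of $F$ is the number of nonzero $c_T$. The size of a rule at in-degree $m$ is the largest size of $F_a$ over $a\in[0,1]^m$. Size is subadditive, and it is submultiplicative because $\chi_T\chi_{T'}=\chi_{T\cup T'}$. The minimum has size at most $m+1$ [17].

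We use two classical facts about real polynomials; see [13].

- **(P1)** If $\deg p\le n$ and $|p|\le1$ on an interval of length $\ell$, then $|p^{(k)}|\le(2n^2/\ell)^k/k!$ on that interval. This is a weak form of the Markov brothers' inequality.
- **(P2)** Among polynomials of degree at most $n$ with $|p|\le1$ on $[-1,1]$, the Chebyshev polynomial $\mathsf T_n$ is the largest at every point greater than $1$. For $0<t<1$,
$$\frac12\Big(\frac{1+t}{1-t}\Big)^n\le \mathsf T_n\Big(\frac{1+t^2}{1-t^2}\Big)\le\Big(\frac{1+t}{1-t}\Big)^n.$$

Both of our constructions approximate a smoothed median. We build it from a kernel of Jackson type.

**Lemma 2.3 (Threshold polynomial).** *There is a polynomial $g$ of degree $O(\delta^{-1}\ln(1/\eta))$, nondecreasing on $[0,1]$, such that*
$$g(0)=0,\qquad g(\tfrac12-\delta)\le\tfrac\eta2,\qquad g(\tfrac12+\delta)\ge1-\tfrac\eta2,\qquad g(1)=1.$$

*Proof.* Let $l$ be the least odd integer with $l\ge4/\delta$, and let $k=\lceil\log_4(4/\eta)\rceil$. Then $\kappa(t)=(\mathsf T_l(t)/(lt))^{2k}$ is an even nonnegative polynomial. Since $|\mathsf T_l(t)|=|\sin(l\arcsin t)|$, we have $\kappa(t)\ge4^{-k}$ for $|t|\le1/l$. Hence
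$$\int_{-1/2}^{1/2}\kappa\ge\frac{2\cdot4^{-k}}l,\qquad \int_\delta^{1/2}\kappa\le\int_\delta^\infty(lt)^{-2k}\,dt\le\frac{4^{1-2k}}l.$$
The second integral is at most $2\cdot4^{-k}\le\eta/2$ times the first. So $g(x)=\int_{-1/2}^{x-1/2}\kappa\big/\int_{-1/2}^{1/2}\kappa$ has the required properties. ∎

For nonempty $U$, let $\pi_\tau(U)$ be the fraction of its members with $a_j>\tau$, and put
$$F^*_a(U)=\int_0^1g(\pi_\tau(U))\,d\tau.$$
This is an ordered weighted average in the sense of Yager [19]. It is $(\delta,\eta/2)$-robust: in the situation of Definition 2.2, the integrand is at least $1-\eta/2$ for $\tau<\ell$ and at most $\eta/2$ for $\tau\ge h$.

**Lemma 2.4 (Reduction to proportions).** *Let $g$ be as in Lemma 2.3. Suppose that for every $m$ and every $B\subseteq M$ there is a function $P_B$ of size at most $s(m)$ with*
$$\Big|P_B(U)-g\Big(\frac{|U\cap B|}{|U|}\Big)\Big|\le\frac\eta8\qquad(U\ne\emptyset).\tag{2}$$
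*Then there is a $(\delta,\eta)$-robust rule $F$ of size $O(m+s(m)/\eta)$ such that $|F_a-F^*_a|\le\eta/2$ on nonempty sets. If $P_B(U)$ depends only on $m$, $|U\cap B|$ and $|U|$, then $F$ is anonymous.*

*Proof.* On nonempty sets, the function $\tilde P_B=(P_B+\eta/8)/(1+\eta/4)$ takes values in $[0,1]$ and satisfies (2) with error $\eta/4$. Let $K=\lceil12/\eta\rceil$. For $0\le k<K$, put $B_k=\{j:a_j>k/K\}$ and
$$J_k=\big(1-\chi_{\{j:\,a_j\le k/K\}}\big)\big(1-\chi_{\{j:\,a_j\ge(k+1)/K\}}\big).$$
Thus $J_k(U)$ indicates that the cell $[k/K,(k+1)/K]$ is contained in $[\min_Ua,\max_Ua]$. With the minimum of the empty set read as $0$, define
$$F_a(U)=\min_{j\in U}a_j+\frac1K\sum_{k=0}^{K-1}J_k(U)\,\tilde P_{B_k}(U).$$
This function vanishes at $\emptyset$ and otherwise lies between the minimum and the maximum. Its size is at most $m+1+4K(s(m)+1)$. The claim about anonymity is immediate from the formula.

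Now $F^*_a(U)$ equals $\min_Ua$ plus the integral of $g(\pi_\tau(U))$ over $[\min_Ua,\max_Ua]$. Dropping the incomplete cells changes this by at most $2/K$. The integrand is nonincreasing, so replacing it on each cell by its value at the left endpoint costs at most $1/K$ in total. Passing to $\tilde P_{B_k}$ costs at most $\eta/4$. Hence $|F_a-F_a^*|\le\eta/2$, and robustness follows from that of $F^*$. ∎

## 3 Aggregation Rules

We begin with rules that see only the multiset of outside weights. On two-valued inputs, such a rule either stops counting at a fixed number of evaluations or has almost the largest possible size. We write $\Delta\varphi(x)=\varphi(x+1)-\varphi(x)$.

**Lemma 3.1 (Diagonal differences).** *If a sequence $\varphi$ satisfies $\Delta^x\varphi(x)=\Delta^{x+1}\varphi(x)=0$ for all integers $x\ge0$, then $\varphi=0$.*

*Proof.* The two equations express $\varphi(2x)$ and $\varphi(2x+1)$ as linear combinations of earlier terms. The claim follows by induction. ∎

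**Theorem 3.2 (Size of aggregation rules).** *Fix an aggregation rule and two distinct weights $b,b'\in[0,1]$. Let $h(x,y)$ be the value of the rule on $x$ copies of $b$ and $y$ copies of $b'$. At least one of the following holds.*

1. *There is $K\ge1$ such that $h(x,y)=h(\min\{x,K\},\min\{y,K\})$ for all $x,y\geq 0$.*
2. *For infinitely many $m$, the size at in-degree $m$ is at least $2^m/(m+2)$.*

*The second alternative holds for every robust aggregation rule.*

*Proof.* Take $x+p$ in-neighbors of weight $b$ and $y+q$ of weight $b'$, so that $m=x+p+y+q$. Let $T$ contain $p$ of the first kind and $q$ of the second. By (1),
$$c_T=(-1)^{p+q}\Delta_1^p\Delta_2^qh(x,y),$$
where the subscripts indicate the variable. Suppose that $p\in\{x,x+1\}$ and $q\in\{y,y+1\}$. Since $\binom n{\lfloor n/2\rfloor}\ge2^n/\sqrt{2(n+1)}$, the number of such sets $T$ is
$$\binom{x+p}{p}\binom{y+q}{q}\ge\frac{2^m}{2\sqrt{(x+p+1)(y+q+1)}}\ge\frac{2^m}{m+2}.$$

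Assume that the second alternative fails. Choose $K\ge1$ such that the size is below $2^m/(m+2)$ for all $m\ge2K$. Then
$$\Delta_1^p\Delta_2^qh(x,y)=0\qquad\text{for }x\ge K,\ y\ge0,\ p\in\{x,x+1\},\ q\in\{y,y+1\}.$$
For fixed $x$ and $p$, Lemma 3.1 shows that $\Delta_1^ph(x,y)=0$ for all $y$. For fixed $y$, the same lemma now applies to the sequence $t\mapsto\Delta_1^Kh(K+t,y)$, which therefore vanishes.

So $h(\cdot,y)$ agrees with a polynomial on the integers $x\ge K$. It is bounded, and hence constant there. The same argument with the variables exchanged gives the first alternative.

For a robust rule take $b=1$ and $b'=0$. Then $h(K,3K)\le\frac14$ and $h(3K,K)\ge\frac34$ for every $K\ge1$, which excludes the first alternative. ∎

**Interpretation.** The minimum satisfies the first alternative with $K=1$. The theorem shows that a weakness of this kind is forced by a short decomposition. An aggregation rule of size $O(1.99^m)$ gives the same answer to 99% favorable and to 1% favorable binary evaluations, once there are enough of them.

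## 4 Anonymous Rules

An anonymous rule may use the in-degree $m$. This is enough to make the size subexponential, but not polynomial.

**Theorem 4.1 (Size of anonymous rules).** *For fixed $\delta$ and $\eta$, the least size of an anonymous $(\delta,\eta)$-robust rule at in-degree $m$ is $m^{\Theta(m^{1/3})}$ as $m\to\infty$.*

*Proof. Lower bound.* Let $m\geq 38$, $n=\lfloor m/2\rfloor$ and $k=\lfloor(n/19)^{1/3}\rfloor$. Give weight $1$ to a set $B$ of $n$ in-neighbors and weight $0$ to the others. By anonymity and the uniqueness of (1), the coefficient $c_T$ depends only on $|T\cap B|$ and $|T\setminus B|$.

Suppose that the size is less than $\binom nk$. Then $c_T=0$ whenever $k\le|T\cap B|\le n-k$.

Let $U$ consist of a fixed set of $3k$ in-neighbors of weight $0$ and of $x\ge k$ members of $B$. The terms with $|T\cap B|>n-k$ vanish at $U$. The sum of $\chi_{T'}(U)$ over all $t$-element sets $T'\subseteq B$ is $\binom{n-x}t$. Therefore $F_a(U)=p(x)$ for a polynomial $p$ of degree less than $k$.

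We have $0\le p\le1$ at the integers of $[k,n]$. Robustness gives $p(k)\le\frac14$ and $p(9k)\ge\frac34$. Thus $\mu=\max_{[k,n]}|p'|$ is at least $1/(16k)$. Moreover, $|p-\frac12|\le(1+\mu)/2$ on the whole interval $[k,n]$. By (P1),
$$\mu\le\frac{k^2(1+\mu)}{n-k},$$
so $n\le k+k^2+16k^3\le18k^3$. This contradicts the choice of $k$. The size is therefore at least $\binom nk\ge(n/k)^k=m^{\Omega(m^{1/3})}$.

*Upper bound.* We construct the functions $P_B$ of Lemma 2.4. For $m\le2$ we use the exact values. Otherwise let $k=\lceil m^{1/3}\rceil$, write $x=|U\cap B|$ and $u=|U|$, and put
$$r(u)=\mathsf T_l\Big(\frac{m+k-2u}{m-k}\Big)\Big/\mathsf T_l\Big(\frac{m+k}{m-k}\Big),\qquad q(u)=\frac{1-r(u)^2}{u}.$$
Since $r(0)=1$, the function $q$ is a polynomial. By (P2), $|r|\le\min\{1,2e^{-2l\sqrt{k/m}}\}$ on $[k,m]$. For $u\ge k$, the number $xq(u)$ thus lies in $[0,1]$ and differs from $x/u$ by at most $r(u)^2$. As $g$ is fixed, some $l=O(m^{1/3})$ makes $g(xq(u))$ satisfy (2) for all $|U|\ge k$.

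Both $x$ and $u$ are affine in the functions $\chi_{\{j\}}$. So the expansion of $g(xq(u))$ involves only sets $T$ with $|T|=O(m^{1/3})$.

It remains to reset the values on sets with $0<|U|<k$ to $g(x/u)$. The function $\chi_{M\setminus W}$ is the indicator of $U\subseteq W$. By triangularity, these functions with $|W|<k$ span all functions supported on sets with fewer than $k$ elements.

The resulting $P_B$ has size $m^{O(m^{1/3})}$ and depends only on $m$, $x$ and $u$. Lemma 2.4 completes the proof. ∎

## 5 General Rules

We now drop anonymity. A *subcube function* is the indicator that $U$ avoids one given set and contains another. These functions are the patterns of a marginal contribution net, and they include all $\chi_T$. When membership in $U$ is encoded by signs, a subcube function prescribes the values of some of the signs.

**Lemma 5.1 (Restriction).** *Consider $s$ subcube functions on $\{-1,1\}^r$ and an integer $D\ge0$ with*
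$$s\,e^{-(D+1)/200}\le r/100.\tag{3}$$
*One can fix at most $r/25$ variables, to values with sum zero, so that each function depends on at most $D$ of the remaining variables.*

*Proof.* Fix each variable independently with probability $1/100$ to a uniformly random sign. A function that prescribes more than $D$ signs remains nonzero with probability at most $(1-1/200)^{D+1}$. By (3), there is an outcome in which the number of fixed variables plus the number of these survivors is at most $r/50$.

Go through the survivors in turn. If one is not yet constant, make it zero by fixing one more variable. Finally, fix at most $r/50$ further variables to make the sum zero. ∎

**Theorem 5.2 (Lower bound for general rules).** *Let $m\ge C\delta^{-2}\ln(1/\eta)$, and let $a$ have $\lfloor m/2\rfloor$ entries equal to $1$ and all others equal to $0$. If $F$ is $(\delta,\eta)$-robust and $F_a$ is a linear combination of $s$ subcube functions, then*
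$$s\ge c\,m\,\eta^{-c/\delta}.$$

*Proof.* Put $n=\lfloor m/2\rfloor$ and $r=2n$. Let $A$ and $B$ be sets of $n$ in-neighbors of weights $0$ and $1$, respectively, and consider only $U\subseteq A\cup B$. Set $\zeta_j=1$ for $j\in(B\cap U)\cup(A\setminus U)$, and $\zeta_j=-1$ for the other $j\in A\cup B$. With $x=|U\cap B|$ and $y=|U\cap A|$, we have $\sum_j\zeta_j=2(x-y)$.

Let $\theta=4\delta/(1+2\delta)$. If $\sum_j\zeta_j\ge\theta r$, then $x>0$ and $y\le x-\theta n\le(1-\theta)x$, so
$$\frac{x}{x+y}\ge\frac1{2-\theta}=\frac12+\delta.$$
In this case the function $H=2F_a-1$ satisfies $H\ge1-2\eta$. Symmetrically, $H\le-1+2\eta$ if $\sum_j\zeta_j\le-\theta r$. We always have $|H|\le1$.

Let $D\ge0$ be the least integer satisfying (3), and apply Lemma 5.1. Let $p(t)$ be the expectation of $H$ when the free signs are independent with mean $t$. Then $p$ is a polynomial of degree at most $D$, and $|p|\le1$ on $[-1,1]$.

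Put $t_0=5\theta/4$, so that $t_0\le\min\{5\delta,5/6\}$. For $t\in[t_0,1]$, the mean of $\sum_j\zeta_j$ is at least $0.96\,rt_0=1.2\,\theta r$. By Hoeffding's inequality and the assumption on $m$,
$$\Pr\Big[\sum_j\zeta_j<\theta r\Big]\le e^{-\theta^2r/50}\le\frac\eta2.$$
Hence $p(t)\ge1-3\eta$, and likewise $p(-t)\le-1+3\eta$.

Define a polynomial $q$ of degree at most $D$ by
$$q(t^2)=1-\Big(\frac{p(t)-p(-t)}2\Big)^2.$$
Then $q(0)=1$, and $0\le q\le\gamma$ on $[t_0^2,1]$, where $\gamma=1-(1-3\eta)^2\le\min\{6\eta,15/16\}$. Mapping this interval onto $[-1,1]$ and using (P2) gives
$$1\le\gamma\Big(\frac{1+t_0}{1-t_0}\Big)^D\le\gamma\,e^{60\delta D}.$$
So $D\ge c\,\delta^{-1}\ln(1/\eta)$. In particular $D\ge1$, and the minimality of $D$ yields $s>re^{D/200}/100$. ∎

The matching construction rests on a short expansion for the logarithm of an additive function. We write $\omega(U)=\sum_{j\in U}\omega_j$.

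**Lemma 5.3 (Decomposition of the logarithm).** *For $\omega\in[1,2]^m$ and $0<\varepsilon\le1$, there is a function $P$ of size at most $1400\,m/\varepsilon^2$ such that $|P(U)-\ln\omega(U)|\le\varepsilon$ for all nonempty $U$.*

*Proof.* Let $R=240\sqrt m/\varepsilon^2$. For $t=1,2,\dots$, form a set $T_t$ by including each $j$ with probability $1-\exp(-\omega_jR^2/t^2)$, all choices being independent. The expected number of nonempty sets is at most
$$\sum_{t\ge1}\min\{1,2mR^2/t^2\}\le2R\sqrt{2m}<680\,m/\varepsilon^2.$$
So the sum
$$Z=\sum_{t\ge1}\frac2t\,(1-\chi_{T_t})$$
is almost surely finite. With probability at least $\frac12$, it has at most $1360\,m/\varepsilon^2$ nonzero summands.

*Expectation.* Fix $U\ne\emptyset$ and put $b=R\sqrt{\omega(U)}$, so that $b\ge R$. The variables $\chi_{T_t}(U)$ are independent, with means $e^{-b^2/t^2}$. Thus $\mathbb EZ(U)=\mu(b)$, where $\mu(b)=\sum_t\frac2t(1-e^{-b^2/t^2})$. We have
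$$\mu(b)-\mu(R)=\sum_{t\ge1}h(t),\qquad h(t)=\frac2t\,e^{-R^2/t^2}-\frac2t\,e^{-b^2/t^2}.$$
The substitution $z=t^{-2}$ and Frullani's integral give $\int_0^\infty h=\ln(b^2/R^2)=\ln\omega(U)$. Each of the two terms of $h$ is unimodal on $(0,\infty)$, with maximum less than $1/R$. The total variation of $h$ is therefore at most $4/R$, and this bounds the difference between the sum and the integral. Hence
$$|\mathbb EZ(U)-\mu(R)-\ln\omega(U)|\le4/R\le\varepsilon/2.\tag{4}$$

*Concentration.* The Kearns–Saul inequality [12, 3] states that a Bernoulli variable $X$ with mean $p\in(0,\frac12)$ satisfies
$$\mathbb Ee^{\lambda(X-p)}\le\exp\Big(\frac{(1-2p)\lambda^2}{4\ln((1-p)/p)}\Big)\qquad(\lambda\in\mathbb R).$$
If $p=e^{-z}$ with $z\ge1$, the right side is at most $e^{\lambda^2/(2z)}$, because $\ln(e^z-1)\ge z/2$. We use this bound for $t\le b$, and Hoeffding's bound $e^{\lambda^2/8}$ for $t>b$. It follows that $Z(U)-\mathbb EZ(U)$ is subgaussian with variance proxy
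$$\sum_{t\le b}\frac4{t^2}\cdot\frac{t^2}{b^2}+\sum_{t>b}\frac1{t^2}\le\frac6b.$$
Consequently,
$$\Pr\big[|Z(U)-\mathbb EZ(U)|>\varepsilon/2\big]\le2e^{-\varepsilon^2b/48}\le2e^{-5\sqrt{m|U|}}.$$

There are $\binom mu\le e^{u(1+\ln(m/u))}\le e^{2\sqrt{mu}}$ sets with $u$ elements. The probability that some nonempty $U$ deviates by more than $\varepsilon/2$ is thus at most $\sum_{u\ge1}2e^{-3u}<\frac14$. So some outcome has no such deviation and at most $1360\,m/\varepsilon^2$ nonzero summands. By (4), $P=Z-\mu(R)$ is as required. ∎

Multiplying such expansions would raise $m$ to a power. To keep the size linear, we write a polynomial as a linear combination of logarithms. For $z\in[0,1]^m$, let $\bar z(U)=z(U)/|U|$.

**Lemma 5.4 (Polynomials of an average).** *Let $f$ be a polynomial of degree $d\ge1$ with $|f|\le1$ on $[0,1]$. Let $z\in[0,1]^m$, $0<\varepsilon\le\frac12$ and $L=\log_2(1/\varepsilon)$. There is a function of size at most*
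$$\big(C(1+L/d)\big)^{5d}\,m/\varepsilon^2$$
*that is within $\varepsilon$ of $f(\bar z(U))$ for all nonempty $U$.*

*Proof.* Let $n\ge d$. Equip the polynomials of degree at most $n$ with the maximum norm on $[0,\frac12]$. By (P1), the $k$-th coefficient of such a polynomial $p$ satisfies $|p_k|\le((2n)^k/k!)^2\|p\|$. In the same way, the coefficients of $f$ satisfy $|f_k|\le e^{4d}$. The linear functional
$$\Lambda(p)=\sum_{k=1}^d(-1)^{k-1}k\,f_k\,p_k$$
therefore has norm at most $d^2e^{4d}(2en/d)^{2d}\le W$, where $W=(4e^3n/d)^{2d}$.

The dual unit ball is the convex hull of the point evaluations and their negatives. By Carathéodory's theorem,
$$\Lambda(p)=\sum_{\nu=1}^{n+2}\gamma_\nu\,p(\lambda_\nu)\qquad\text{for some }\lambda_\nu\in[0,\tfrac12]\text{ and }\sum_\nu|\gamma_\nu|\le W.$$
Taking $p=1$ shows that $\sum_\nu\gamma_\nu=0$.

For $x\in[0,1]$, let $p$ be the Taylor polynomial of degree $n$ of $\lambda\mapsto\ln(1+\lambda x)$ at $0$. Its error on $[0,\frac12]$ is at most $2^{-n}$, and $\Lambda(p)=f(x)-f(0)$. Thus
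$$\Big|f(x)-f(0)-\sum_\nu\gamma_\nu\ln(1+\lambda_\nu x)\Big|\le W2^{-n}.$$
Choose $n=\lceil C(d+L)\rceil$ with $C$ so large that $W\le2^{n/2}$ and $2^{-n/2}\le\varepsilon/2$. The right side is then at most $\varepsilon/2$.

Put $\omega^\nu_j=1+\lambda_\nu z_j$. Then $\ln(1+\lambda_\nu\bar z(U))=\ln\omega^\nu(U)-\ln|U|$, and the terms $\ln|U|$ cancel in the sum. Approximate each $\ln\omega^\nu(U)$ within $\varepsilon/(2W)$ by Lemma 5.3. The total error is at most $\varepsilon$, and the size is $O(nW^2m/\varepsilon^2)$, which is within the stated bound. ∎

**Theorem 5.5 (Robust rules of linear size).** *For all $0<\delta,\eta\le\frac14$, there is a $(\delta,\eta)$-robust rule whose size at every in-degree $m\ge1$ is at most $m\,\eta^{-C/\delta}$.*

*Proof.* Apply Lemma 5.4 with $f=g$, with $z$ the indicator vector of $B$, and with $\varepsilon=\eta/8$. Here $d=O(\delta^{-1}\ln(1/\eta))$ and $(1+L/d)^{5d}\le e^{5L}$. This gives functions $P_B$ of size $m\,\eta^{-O(1/\delta)}$ that satisfy (2). Now use Lemma 2.4. ∎

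**Interpretation.** For fixed $\delta$ and $\eta$, the whole trust game of this rule is a combination of $O(|E|)$ unanimity games, just as for the minimum. Its Shapley and Banzhaf values are sums with that many terms. By Theorem 4.1, any robust rule of this size must, for large $m$, distinguish between some evaluators who report equal weights. In our rule, exchanging such evaluators changes the output by at most $\eta$, since the rule is within $\eta/2$ of the aggregation rule $F^*$.

## 6 The Average

By Theorem 3.2, the exact decomposition of the average is exponentially long. We now find the cost of approximating it. The approximating function is not required to be an external rule.

**Theorem 6.1 (Approximate decomposition of the average).** *Let $\varepsilon>0$ be below a suitable absolute constant, let $m\ge\varepsilon^{-2}$, and put $L=\log_2(1/\varepsilon)$. Let $s$ be the least number such that, for every $a\in[0,1]^m$, some function of size at most $s$ is within $\varepsilon$ of $\bar a(U)$ on all nonempty $U$. Then*
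$$c\,L^{-10}\,\frac m{\varepsilon^2}\le s\le C\,L^5\,\frac m{\varepsilon^2}.$$

*Proof.* The upper bound is Lemma 5.4 with $f(x)=x$. For the lower bound we may assume $s\le m/\varepsilon^2$.

Give weight $1$ to $n=\lfloor m/2\rfloor$ in-neighbors and weight $0$ to the others. Let $P$ be an approximation of size at most $s$. Keep exactly $n$ fixed in-neighbors of weight $0$ in $U$. For $j$ of weight $1$, put $\zeta_j=1$ if $j\in U$, and $\zeta_j=-1$ otherwise. The average is then
$$\varphi(t)=\frac{1+t}{3+t},\qquad t=\frac1n\sum_j\zeta_j.$$

Apply Lemma 5.1 with $r=n$ and an integer $D$ satisfying $L\le D\le CL$. Let $V$ be the set of free variables. Join two of them in a graph $\Gamma$ if some restricted term of $P$ depends on both. The degrees of $\Gamma$ sum to at most $sD^2$.

Let $\psi$ be the Taylor polynomial of $\varphi$ of degree $D$ at $0$. On $[-1,1]$ we have $|\psi-\varphi|\le3^{-D}\le\varepsilon$. Also $\varphi''\le-1/16$ there, and $\psi''$ tends to $\varphi''$ uniformly as $D$ grows. So $\psi''\le-1/20$ for small $\varepsilon$.

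Write $Q=P-\psi(t)$ as a multilinear polynomial in the free signs. It has degree at most $D$, and $|Q|\le2\varepsilon$ on $[-1,1]^V$. Let $q_{jk}$ be its coefficient of $\zeta_j\zeta_k$. Applying (P1) to $\lambda\mapsto Q(\lambda\zeta)$ gives
$$\Big|\sum_{j<k}q_{jk}\zeta_j\zeta_k\Big|\le D^4\varepsilon\qquad(\zeta\in[-1,1]^V).\tag{5}$$
If $jk$ is not an edge of $\Gamma$, then only $-\psi(t)$ contributes to $q_{jk}$. In that case $q_{jk}$ is one quarter of an average of second differences of $-\psi$ with step $2/n$, so $q_{jk}\ge1/(20n^2)$.

Let $V'$ be the set of vertices of degree at most $\rho=2sD^2/|V|$. Then $|V'|\ge|V|/2\ge0.48\,n$. If $\rho\ge|V'|/4$, then $s\ge cm^2/D^2$, and we are done because $m\ge\varepsilon^{-2}$.

Otherwise $V'$ contains at least $|V'|^2/8$ non-edges, whose coefficients sum to at least $c_0=10^{-3}$. Apply (5) to the indicator vector of $V'$. For small $\varepsilon$, it shows that the numbers $|q_{jk}|$ on the edges inside $V'$ sum to at least $c_0/2$. Choose a partition $V'=X\cup Y$ whose crossing edges carry at least half of this sum.

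The form $\sum_{j\in X,k\in Y}q_{jk}\zeta_j\zeta_k$ is half the difference of two values of the form in (5), so it is also bounded by $D^4\varepsilon$. Choose the signs on $Y$ at random and those on $X$ optimally. The Khintchine and Cauchy–Schwarz inequalities give
$$D^4\varepsilon\ge\frac1{\sqrt2}\sum_{j\in X}\Big(\sum_{k\in Y}q_{jk}^2\Big)^{1/2}\ge\frac{c_0}{4\sqrt{2\rho}}.$$
Hence $\rho\ge cD^{-8}\varepsilon^{-2}$, and $s=\rho|V|/(2D^2)\ge c\,L^{-10}m/\varepsilon^2$. ∎

## 7 Core of the Robust Trust Game

It remains to see which stability properties survive. The two arguments below adapt those given for the minimum in [17].

**Lemma 7.1 (Core).** *For every external rule, the core of the trust game consists of the single allocation $x^*_i=\sum_{j\in N^-(i)}a_{ji}$.*

*Proof.* We have $F_a(U)\le\sum_{j\in U}a_j$, with equality if $|U|\le1$. Thus $v(S)\le x^*(S)$ for all $S$, with equality for $N$ and for every $N\setminus\{j\}$. So $x^*$ is in the core. Any core allocation satisfies $x_j\le v(N)-v(N\setminus\{j\})=x^*_j$ for all $j$, and efficiency forces equality. ∎

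**Lemma 7.2 (Total balancedness).** *If all edge weights are at least $\eta$, then the trust games of the rules constructed in Theorems 4.1 and 5.5 are monotone and totally balanced.*

*Proof.* We first show that
$$F_a(U\cup\{j\})\le F_a(U)+a_j\qquad(j\notin U).\tag{6}$$
For $U=\emptyset$ this is an equality. Otherwise, adding $j$ leaves $\pi_\tau=1$ for $\tau<\eta$, and it does not increase $\pi_\tau$ for $\tau\ge a_j$. So it increases $F_a^*$ by at most $a_j-\eta$. Both rules are within $\eta/2$ of $F^*$ by Lemma 2.4, and (6) follows.

For $i\in S$, let $y_i(S)$ be the summand of player $i$ in the definition of $v(S)$. It is nonnegative, and by (6) it is nondecreasing in $S$. Hence $v$ is monotone. For $S'\subseteq S$ we get $\sum_{i\in S'}y_i(S)\ge v(S')$, with equality when $S'=S$. So $y(S)$ is in the core of the subgame on $S$. ∎

## 8 Conclusion and future directions

The short unanimity decomposition of the trust game does not extend to any robust aggregation rule. Robustness itself costs only a factor $\eta^{-\Theta(1/\delta)}$ at large in-degrees. The superpolynomial cost comes from exact symmetry: it is $m^{\Theta(m^{1/3})}$ for anonymous rules, and close to $2^m$ for infinitely many $m$ when one function of the outside weights serves all in-degrees.

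**Future research directions.** A first question is whether the bound of Theorem 5.5 can be attained together with total balancedness when zero weights are allowed. Our proof of (6) uses the lower bound on the weights to absorb the approximation error.

A second question concerns explicitness. The sets in Lemma 5.3 are random, and we have no efficient deterministic construction of them.

A third is to find the constant in the exponent of $\eta^{-\Theta(1/\delta)}$, and to remove the logarithmic factors from Theorem 6.1.
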